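# High-Dimensional $L_2$-Boosting: Sharp Exponents for Revisiting

Claude

*Autonomous unpublished manuscript*

**Abstract.** $L_2$Boosting may select the same variable many times. Luo, Spindler and Kueck based their convergence analysis on a lower bound for the frequency of such revisits, and asked for tight bounds. Their bound is exponentially small in $1/\mu$, where $\mu$ is the smallest sparse eigenvalue of the design. We show that the correct order is polynomial and determine the exponents. The smallest possible frequency at a given late step is $\mu^{\kappa_1+o(1)}$ with $\kappa_1\approx2.74$. The smallest frequency that can be sustained over arbitrarily long runs is $\mu^{\kappa_2+o(1)}$ with $\kappa_2\approx1.30$. The second result rests on a new inequality that holds for every design: at most a fraction $12H^{-3}$ of the steps can be more than $H$ times as large as the first, and the power $3$ is optimal. We also show that $L_2$Boosting can select about $s\mu^{-\kappa_1}$ irrelevant variables before it finds any of the $s$ relevant ones.

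## 1. Introduction

$L_2$Boosting (Friedman, 2001; Bühlmann and Yu, 2003) fits a linear model by repeatedly regressing the residual on the most correlated variable. Without noise it is the pure greedy algorithm (PGA), also called matching pursuit (Mallat and Zhang, 1993). Unlike its orthogonal variant, it can return to a variable.

Luo, Spindler and Kueck (2016), henceforth LSK, built their analysis on this feature. They call a step *revisiting* if its variable is in the true support or was selected earlier. Let $R(m)$ count the revisits among the first $m$ steps, let $s$ be the sparsity, and let $\mu$ (their $1-c$) bound the sparse eigenvalues from below. Up to an arbitrarily small loss, their Lemma 1 states that
$$R(m)\ge \frac{\omega}{1+\omega}\,m-\frac{1-\omega}{1+\omega}\,s,\qquad \omega=(1+\mu^{-2})^{-1/\mu}.\tag{1}$$
They pose the problem of finding tight bounds. The slope in (1) behaves like $\mu^{2/\mu}$ as $\mu\to0$, and we know of no polynomial bound in the literature.

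We solve this problem at the level of exponents as $\mu\to0$. Let $\theta\approx1.152$ be the root in $(1,\infty)$ of
$$(1+\theta)^{1/(2+\theta)}\Big(1+\frac1{1+\theta}\Big)=1+\frac1\theta,\tag{2}$$
and put
$$\kappa_1=1+\frac2\theta\approx2.74,\qquad \kappa_2=\frac3{2\theta}\approx1.30 .$$
The slope in (1) can be raised to order $\mu^{\kappa_1}$, and no smaller exponent is possible. However, a run cannot stay at this frequency. It must repeatedly reach a frequency of order $\mu^{\kappa_2}$, and this exponent is optimal too.

Equation (2) comes from approximation theory. After DeVore and Temlyakov (1996) and Konyagin and Temlyakov (1999), Sil'nichenko (2004) proved that the PGA converges at rate $m^{-1/(2\kappa_1)}$ for targets with summable coefficients. Klusowski and Siegel (2025) showed that this exponent is optimal, building on Livshitz and Temlyakov (2003) and Livshits (2009). These works do not consider eigenvalues or count revisits. We use the Klusowski–Siegel example as one component of our designs. The new components are a sharp bound on the number of large steps, runs that attain it, and a way to use those runs to keep a design well conditioned with very few revisits.

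Ehrlinger and Ishwaran (2012) describe how $L_2$Boosting cycles among its active variables. Vogt (2018) gives a design with the restricted nullspace property on which no relevant variable is ever selected. Neither paper bounds the revisiting frequency in terms of $\mu$.

Section 2 fixes the setting. Section 3 gives two results on the step sizes of the PGA, and Section 4 gives the main results. Section 5 concludes. Appendix A proves the bounds, and Appendices B and C construct the examples.

**Notation.** Vectors in $\mathbb R^n$ carry the empirical inner product $\langle z,y\rangle=n^{-1}\sum_i z_iy_i$ and its norm. For coefficient vectors, $\|\cdot\|$ and $\|\cdot\|_1$ are the usual norms. The vector of ones is $\mathbf 1$. Numbered results of LSK refer to their arXiv version.

## 2. $L_2$-Boosting and Revisiting

Consider $y=X\beta+\varepsilon$, where the columns $X_1,\dots,X_p$ have norm one. Unless stated otherwise $\varepsilon=0$, as in the revisiting analysis of LSK.

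**Algorithm 1 (PGA).** Start from $\beta^0=0$. For $t=0,1,\dots$:

1. Compute the residual $V^t=y-X\beta^t$.
2. Choose $j^t$ to maximize $|\langle V^t,X_j\rangle|$. Call the maximum $\gamma_t$ the *step size*, and stop if it is zero.
3. Add $\langle V^t,X_{j^t}\rangle$ to coordinate $j^t$ of $\beta^t$ to obtain $\beta^{t+1}$.

Write $\alpha^t=\beta-\beta^t$, $A_t=\|\alpha^t\|_1$ and $F_t=\|V^t\|^2$. Then $F_{t+1}=F_t-\gamma_t^2$.

**A.1.** The set $T=\operatorname{supp}(\beta)$ has $s\ge1$ elements.

**A.2.** For some $\mu\in(0,1]$, we have $\|Xu\|^2\ge\mu\|u\|^2$ whenever $u$ has at most $M_0$ nonzero entries.

**Definition 1.** Let $T^t=T\cup\{j^0,\dots,j^{t-1}\}$. Step $t$ is a *revisit* if $j^t\in T^t$. The number of revisits among steps $0,\dots,m-1$ is $R(m)$.

**Comment 2.1.** LSK also assume an upper bound $C$ on the sparse eigenvalues, but (1) does not involve it. Our examples bound the smallest eigenvalue of the whole Gram matrix, so they satisfy A.2 for every $M_0$. They can be realized with centered columns for any $n>p$. Our bounds hold however ties are resolved. Our examples specify how ties are resolved, except where we state that there are none.

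## 3. Step Sizes of the Pure Greedy Algorithm

The results of this section need no eigenvalue condition. The first is a form of Sil'nichenko's bound that can be restarted at any step. We include a short proof.

**Lemma 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $k\le m$, $F_m>0$ and $B_m=A_k+\sum_{k\le t<m}\gamma_t$. Then*
$$F_mB_m^\theta\le C_0F_kA_k^\theta,\qquad m-k\le \frac{B_m^2}{F_m}\le\frac{A_k^2}{F_m}\Big(\frac{C_0F_k}{F_m}\Big)^{2/\theta}.$$

Step sizes need not decrease, so a few large revisits could do the work of many small ones. The next result gives the exact limit on this.

**Theorem 1 (Large steps).**

*(i) For every design, every response $y$ and every $H>0$, at most $12H^{-3}l$ of the steps $k,\dots,k+l-1$ have size greater than $H\gamma_k$. Any $r$ of these $l$ steps have total size at most $4\gamma_k l^{1/3}r^{2/3}$.*

*(ii) For every $\eta>0$ there are arbitrarily large $H$ and finite runs in which a fraction at least $H^{-3-\eta}$ of the steps have size $H\gamma_0$.*

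**Comment 3.1.** Part (i) allows noise. If one step lowers the residual sum of squares by $\Delta$, then in any stretch starting there at most a fraction $12h^{-3/2}$ of the steps lower it by more than $h\Delta$.

## 4. Main Results

### 4.1 The frequency at a given step

**Theorem 2.**

*(i) There is an absolute constant $K$ such that, under A.1 and A.2, every run of $m\le M_0-s$ steps satisfies*
$$R(m)\ge K^{-1}\mu^{\kappa_1}m-s .$$

*(ii) For every $\eta>0$ there is $C$ such that the following holds for all small $\mu$. There are designs with all eigenvalues in $[\mu,C]$, with $s$ arbitrarily large and $\beta_j=1$ on $T$, for which $R(m)=0$ at some $m\ge\mu^{-\kappa_1+\eta}s$. No ties occur in these $m$ steps.*

*(iii) For every $\eta>0$, all small $\mu$ and every $D$, there is a design with smallest eigenvalue at least $\mu$ and a run with $R(m)\le\mu^{\kappa_1-\eta}m$ at some $m\ge Ds$.*

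LSK consider bounds of the form $R(m)\ge\psi m-\psi_1s$, with $\psi$ and $\psi_1$ depending only on $\mu$. By (i) and (iii), the best slope is $\psi=\mu^{\kappa_1+o(1)}$, however large $\psi_1$ is allowed to be. By (ii), the exponent in (i) cannot be improved by also bounding the largest eigenvalue.

### 4.2 The sustained frequency

**Theorem 3.**

*(i) There is an absolute constant $K$ with the following property. Assume A.1 and A.2, let $k\ge s$, and suppose that the run lasts $k'=\lceil K\mu^{-\kappa_1}k\rceil\le M_0-s$ steps. Then*
$$\max_{k\le m\le k'}\frac{R(m)}m\ge K^{-1}\mu^{\kappa_2}.$$

*(ii) For every $\eta>0$, all small $\mu$ and every $D$, there is a design with smallest eigenvalue at least $\mu$ and a run of at least $Ds$ steps with*
$$R(m)\le\mu^{\kappa_2-\eta}m\qquad\text{for all }m\le Ds .$$

**Comment 4.1.** Informally, A.2 forces wrong coefficients to be removed before the squared error has fallen by a further factor $\mu$. Over such a period the total step size grows by at most $\mu^{-1/\theta}$, by Lemma 1. Revisits must therefore supply a share $\mu^{1/\theta}$ of it. By Theorem 1, a fraction $\phi$ of the steps supplies a share of order at most $\phi^{2/3}$. Equating the two shares gives $\kappa_2$.

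**Comment 4.2.** In Theorems 2(iii) and 3(ii), the largest eigenvalue is not bounded uniformly in $D$. These parts establish optimality among bounds that, like (1), depend on the design only through $\mu$.

### 4.3 Post-$L_2$Boosting

Post-$L_2$Boosting refits the selected variables by least squares. It needs enough steps for the relevant variables to be selected.

**Corollary 1.**

*(i) Assume A.1, A.2 and $\|X\beta\|^2\le C\|\beta\|^2$. If the first $m\le M_0-s$ steps avoid $T$, then $m\le(C_0C)^{2/\theta}\mu^{-\kappa_1}s$.*

*(ii) Fix a Gram matrix and $\beta$ from Theorem 2(ii), add i.i.d. $N(0,\sigma^2)$ errors, and let $n\to\infty$. With probability tending to one, the first $\lceil\mu^{-\kappa_1+\eta}s\rceil$ steps avoid $T$, and the refit after these steps has squared prediction error at least $\mu s$.*

**Comment 4.3.** A rule that stops after $Ks$ steps thus needs $K\ge\mu^{-\kappa_1+\eta}$, even when all nonzero coefficients are equal. The threshold of order $1/\mu$ in the proof of Lemma 6 of LSK is therefore too small. In contrast, the noiseless orthogonal algorithm can avoid $T$ for at most $s/\mu$ steps, because its squared error is at most $\|\beta\|_1^2/m$ (DeVore and Temlyakov, 1996).

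## 5. Conclusion

The worst-case revisiting frequency of $L_2$Boosting is polynomial in the smallest sparse eigenvalue. The exponent is $\kappa_1$ at a given step and $\kappa_2$ over a whole run. We have not determined the optimal frequency for fixed $\mu$, in particular near $\mu=1$. It also remains open whether a uniform bound on the largest eigenvalue changes $\kappa_2$.

## Appendix A. Proofs of the Bounds

### A.1 Proofs for Section 3

Since $V^t=X\alpha^t$, we have $F_t\le\gamma_tA_t$ and $\gamma_t\le A_t$.

**Proof of Lemma 1.** Continue the run indefinitely, with zero steps after termination. For $k\le t\le t'$ we have $A_t\le B_t$, so
$$F_t=\langle V^t,V^t-V^{t'}\rangle+\langle V^{t'},X\alpha^t\rangle\le\gamma_t(B_{t'}-B_t)+\gamma_{t'}B_t .$$
For $B\in[B_t,B_{t+1})$ put $\gamma(B)=\gamma_t$ and $F(B)=F_t-\gamma_t(B-B_t)$. If $B_t$ has a finite limit, then $\gamma_t\to0$ and $F_t\to0$, and we extend both functions by zero. Thus $F'=-\gamma$ almost everywhere.

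Let $x=(1+\theta)^{1/(2+\theta)}\approx1.275$. Then $x>\theta$, and (2) reads $x-1+x^{-\theta-1}=1/\theta$. Choose $t'$ with $xB\in[B_{t'},B_{t'+1})$, or let $t'\to\infty$ if there is none. This gives
$$F(B)\le(x-1)B\gamma(B)+B\gamma(xB).$$
Multiply by $B^{\theta-1}$ and integrate over $[A_k,B_m]$. With $Y=\int_{A_k}^{B_m}\gamma(B)B^\theta\,dB$, we get
$$\frac{F_mB_m^\theta-F_kA_k^\theta+Y}{\theta}\le(x-1+x^{-\theta-1})Y+x^{-\theta-1}\int_{B_m}^{xB_m}\gamma(B)B^\theta\,dB\le\frac Y\theta+\frac{F_mB_m^\theta}x .$$
This proves the first claim with $C_0=x/(x-\theta)$. For the second, sum $\gamma_t\ge F_t/A_t\ge F_m/B_m$ over $k\le t<m$, and then apply the first. ∎

**Proof of Theorem 1(i).** Expanding $\|V^t-V^{t'}\|^2$, as in Jones (1987), gives $0\le2\langle V^t,V^t-V^{t'}\rangle-(F_t-F_{t'})$. Hence
$$\sum_{t\le i<t'}\gamma_i^2\le2\gamma_t\sum_{t\le i<t'}\gamma_i.\tag{3}$$
We use a level-set argument in the style of Gehring (1973). Normalize $\gamma_k=1$. The first claim is trivial for $H<2$, so let $H\ge2$. By (3) and Cauchy–Schwarz, the $l$ steps have total size at most $2l$.

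For $1\le h\le H$, split $\{i\in[k,k+l):\gamma_i>h\}$ into maximal intervals. Let $U_h$ be the union of those that contain a step greater than $H$. The sets $U_h$ decrease with $h$. Put
$$S(h)=\sum_{i\in U_h}\gamma_i,\qquad Y(h)=\int_h^HS(u)\,du .$$
Each interval of $U_h$ is preceded by a step of size at most $h$. By (3), it satisfies $\sum\gamma_i^2\le h^2+2h\sum\gamma_i$. It also satisfies $\sum\gamma_i>H$. Therefore
$$Y(h)\le\sum_{i\in U_h}\gamma_i(\gamma_i-h)\le h(1+h/H)S(h).$$
Since $Y'=-S$, the function $hY(h)/(H+h)$ is nonincreasing. Consequently
$$\frac{HS(H)}6\le\frac{Y(H/2)}3\le\frac{Y(1)}{H+1}\le\frac{S(1)}H\le\frac{2l}H .$$
The number of steps greater than $H$ is at most $S(H)/H\le12l/H^3$. Finally, any $r$ steps have total size at most $\int_0^\infty\min(r,12l/H^3)\,dH\le4l^{1/3}r^{2/3}$. ∎

### A.2 Proofs for Section 4

We use three facts. First, let $t\le m\le M_0-s$. The vector $\alpha^t$ is supported on $T^t$, and only revisits change these coordinates afterwards. So A.2 gives
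$$A_t\le\sqrt{(s+t)F_m/\mu}+\sum_{\substack{t\le i<m\\ i\text{ a revisit}}}\gamma_i.\tag{4}$$

Second, following LSK, call a step *single at time $m$* if its variable is outside $T$ and is selected only once in the first $m$ steps. For such a step, $|\alpha^m_{j^t}|=\gamma_t$. At least $k-2R(m)$ of the first $k\le m$ steps are single at time $m$.

Third, $F_t/A_t$ is nonincreasing, because
$$F_{t+1}=F_t-\gamma_t^2\le\frac{F_t}{A_t}(A_t-\gamma_t)\le\frac{F_t}{A_t}A_{t+1}.$$

**Proof of Theorem 2(i).** If $F_m=0$, apply the result to $m-1$ and enlarge $K$. Otherwise normalize $F_m=1$. Put $r=R(m)+s$, and let $k\le m$ be the first time with $F_k\le2/\mu$. By (4) and Cauchy–Schwarz,
$$A_t\le\sqrt{(s+t)/\mu}+\sqrt{rF_t}.$$
For $t<k$ this gives $A_t^2\le(k+3r)F_t$, and so $\gamma_t^2\ge F_t^2/A_t^2\ge2/(\mu(k+3r))$. Sum over the steps before $k$ that are single at time $m$, and use $\|\alpha^m\|^2\le1/\mu$. We obtain $2(k-2r)\le k+3r$, that is, $k\le7r$.

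It follows that $A_k^2\le18r/\mu$. Lemma 1 now gives
$$m\le7r+18(2C_0)^{2/\theta}\mu^{-\kappa_1}r .\qquad∎$$

**Proof of Theorem 3(i).** Put $z=(16C_0/\mu)^{1/\theta}$ and $\phi=(64z)^{-3/2}$, a constant multiple of $\mu^{\kappa_2}$. Suppose that $R(m)\le\phi m$ for all $m\in[k,k']$. Let $b=A_k$, and define $B_m$ as in Lemma 1.

At least $k/2$ steps are single at time $k$, and their sizes sum to at most $b$. So some $t<k$ has $\gamma_t\le2b/k$. Since $\gamma_t\ge F_t/A_t\ge F_k/b$, we get $F_k\le2b^2/k$.

Set $B_{k/2}=0$. For each $u=2^jk<m$, some step before $u$ has size at most $2(B_u-B_{u/2})/u$. Apply Theorem 1(i) from that step. The at most $2\phi u$ revisits in $[u,\min(2u,m))$ have total size at most $16\phi^{2/3}(B_u-B_{u/2})$. Summing over $j$ and using (4),
$$b\le\sqrt{2kF_m/\mu}+16\phi^{2/3}B_m\qquad(k\le m\le k').$$
If $B_m\le2zb$, this gives $F_m\ge\mu b^2/(8k)$, and Lemma 1 then gives $B_m\le zb$. Since $B_{m+1}\le2B_m$, both bounds hold on all of $[k,k']$ by induction. Lemma 1 yields $k'-k\le8kz^2/\mu$. As $z^2/\mu$ is a constant multiple of $\mu^{-\kappa_1}$, this is false for large $K$. ∎

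**Proof of Corollary 1.** For (i), use Lemma 1 with $k=0$, $A_0^2\le s\|\beta\|^2$ and $F_m\ge\mu\|\beta\|^2$. For (ii), a finite sequence of unique maximizers is unchanged when $\max_j|\langle X_j,\varepsilon\rangle|$ is small enough. Any estimate that vanishes on $T$ has squared prediction error at least $\mu\|\beta\|^2=\mu s$. ∎

## Appendix B. Runs with Many Large Steps

From now on an *atom* is a column up to sign, oriented so that the first step on it is positive. A vector is *fresh* if it is orthogonal to everything introduced before. Fix a small $\epsilon>0$ and put $\delta=\epsilon^5$. Constants in $O(\cdot)$ are absolute, while constants in $\lesssim$ and $\gtrsim$ may depend on $\epsilon$.

A *$\delta'$-loop* is a PGA run $r_0,r_1,\dots$ with the following properties:

- Its atoms are linearly independent, and each is selected exactly once.
- It ends at $(1-\delta')r_0$.
- Every atom $d$ has $0\le\langle r_0,d\rangle\le1$, and every step has size at least $1$.

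The first step of a loop has size $1$. Its *energy* $E=\sum\gamma_t^2=(2\delta'-\delta'^2)\|r_0\|^2$ bounds its number of steps. Since $\delta'r_0=\sum\gamma_td_t$, we have $\|r_0\|^2\ge1/\delta'$. The numbers $\tau_t=\langle r_t,r_0\rangle/\|r_0\|^2$ decrease from $1$ to $1-\delta'$.

A *tip* is an atom that is orthogonal to $r_0$ and to every other atom except the one selected just before it, with which its inner product is at most $4/5$ in absolute value. Tips are mutually orthogonal. A tip is orthogonal to $r_t$ except at the step that selects it.

**Lemma 2.** *For every large integer $J$ there are a $(\delta/2)$-loop and numbers $H,P$ such that:*

*(a) $P$ tips have step size exactly $H$, where $\log H=(1+O(\epsilon))J\epsilon/2$ and $E\le PH^{3+O(\epsilon)}$;*

*(b) all step sizes are at most $H^3$, and $P\ge H^4$;*

*(c) $\gamma_t\ge2-\tau_t$ at every step;*

*(d) $\|u\|^2\lesssim J\|\sum_du_dd\|^2$ for every coefficient vector $u$.*

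Part (a) proves Theorem 1(ii).

**Proof.** *Step 1: a first loop.* Let $\rho>0$ solve $\rho+\rho^2=1-\delta$. Take three atoms with
$$\langle d_0,d_1\rangle=-\rho,\qquad\langle d_1,d_2\rangle=-\sqrt\rho,\qquad\langle d_0,d_2\rangle=0 .$$
Their Gram matrix is positive definite, with determinant $\delta$. Let $r_0$ in their span have inner products $(1,1,0)$ with them. These evolve as
$$(1,1,0)\to(0,1+\rho,0)\to(1-\delta,0,\sqrt\rho(1+\rho))\to(1-\delta,1-\delta,0).$$
This is a $\delta$-loop with tip $d_2$.

Steps 2–4 turn any $\delta$-loop, with $\nu=\|r_0\|^2$, into a larger $\delta'$-loop, for either $\delta'\in\{\delta,\delta/2\}$.

*Step 2: copies at decreasing scales.* Take $N=\lceil2\epsilon/\delta\rceil$ copies whose starting vectors $e_k$ satisfy $\langle e_k,e_l\rangle=\nu/2$ for $k\ne l$. Let the orthogonal complement $\mathcal W_k$ of $e_k$ in the span of copy $k$ be fresh. Put
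$$\pi_k(r)=\frac{\langle r,e_k\rangle}\nu,\qquad \ell_k=\frac{1-\delta'}{1-\delta}\,(1-\delta/2)^{k-N}.$$
Then $\ell_N\ge1$ and $\ell_1=1+\epsilon+O(\epsilon^2)$. Let $w\in\operatorname{span}(e_k)$ satisfy $\pi_k(w)=\ell_1$ for all $k$, so that $\|w\|^2\le2\ell_1^2\nu$.

Starting from $w$, run the copies in order, copy $k$ at scale $\ell_k$. Copy $k$ lowers $\pi_k$ monotonically by $\delta\ell_k$, and every other $\pi_l$ by $\delta\ell_k/2$. So the next copy starts at the correct scale. An atom of an idle copy $l$ has correlation between $0$ and $\pi_l\le\ell_k$, so the run is greedy. It ends at $w-Z$, where $Z=\delta\sum\ell_ke_k$, and
$$1-2\delta\le\pi_k(w-Z)=\ell_N(1-\delta/2)-\delta\ell_k/2\le1-\delta'.$$

Put $v=(w-Z)/(1-\delta')$ and $z=w-v=Z-\delta'v$. Then $\pi_k(v)\in[1-2\delta,1]$ and $\pi_k(z)=\epsilon+O(\epsilon^2)$. Hence
$$\Delta:=\langle z,Z\rangle=2\epsilon^2\nu(1+O(\epsilon))\ge\epsilon^{-3}.$$
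Also $\langle z,v\rangle=\langle Z,v\rangle-\delta'\|v\|^2\ge\epsilon\nu-O(\delta\nu)>0$, so $\|z\|^2\le\Delta$.

*Step 3: atoms that raise $v$ to $w$.* Let $M=\lceil(1+3\epsilon^2)\Delta\rceil$. For $a\in[2\epsilon,4\epsilon]$ and $1\le i\le M$, put
$$g_i=(1+a/M)^{i-1},\qquad\Sigma_i=\sum_{j<i}g_j,\qquad\Sigma=\sum_{j\le M}g_j .$$
Thus $g_i=1+a\Sigma_i/M$. We have
$$(2-\delta')\Sigma-\sum g_i^2=M-\sum(g_i-1)^2-\delta'\Sigma=M\big(1-a^2/3+O(\epsilon^3)\big).$$
This is above $\Delta$ at $a=2\epsilon$ and below $\Delta$ at $a=4\epsilon$. Choose $a$ so that it equals $\Delta$.

Let $\Gamma$ be the $M\times M$ matrix with unit diagonal and all other entries $-a/M$. Its eigenvalues lie in $[1/2,2]$. Put $c=(\Gamma g-\delta'\mathbf 1)/\Delta$. Since $(\Gamma g)_i=1-(a/M)\sum_{j>i}g_j$, the $c_i$ are positive and increasing. Since $g^\top\Gamma g=2\Sigma-\sum g_i^2$, we have $g^\top c=1$. Moreover,
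$$\Delta^2c^\top\Gamma^{-1}c=\Delta-\delta'\Sigma+\delta'^2\mathbf 1^\top\Gamma^{-1}\mathbf 1\le(1-\delta'/2)\Delta .$$
It follows that $\Gamma-\|z\|^2cc^\top\succeq(\delta'/2)\Gamma$. Take fresh vectors $\sigma_i$ with Gram matrix $\Gamma-\|z\|^2cc^\top$, and define
$$y_i=\sigma_i-c_iz,\qquad \bar r_0=v+\frac1{\delta'}\sum g_i\sigma_i .$$
The atoms $y_i$ have Gram matrix $\Gamma$. We have $\delta'\bar r_0=\sum g_iy_i+Z$, and therefore $\langle\bar r_0,y_i\rangle=((\Gamma g)_i-c_i\Delta)/\delta'=1$.

*Step 4: the new loop.* From $\bar r_0$, select $y_1,\dots,y_M$ with step sizes $g_i$, and then run the copies as in Step 2. This ends at $(1-\delta')\bar r_0$.

Just before $y_i$ is selected, each $y_j$ with $j\ge i$ has correlation $g_i$, and each earlier one has correlation in $[0,g_i]$. The component of the residual in the span of the copies is $v+hz$, with $h=\sum_{j<i}g_jc_j$. Since $c$ is increasing, $h\le\Sigma_i/\Sigma$. So every $\pi_k$ lies between $0$ and $1+(\ell_1-1)\Sigma_i/\Sigma\le g_i$, and these steps are greedy.

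After them, that component is $w$. While the copies run, the correlation of each $y_i$ only increases, because $c_i\pi_k(z)>0$. It starts nonnegative and ends at $1-\delta'$. So the whole run is greedy.

The atoms are independent because the $\sigma_i$ are independent and so are the $e_k$. We have thus obtained a $\delta'$-loop, and the tips of the copies remain tips.

*Step 5: iteration.* Apply the construction $J$ times to the first loop, taking $\delta'=\delta/2$ only the last time.

(a) In each application the copies carry energy $4\epsilon\nu(1+O(\epsilon))$, and the $y_i$ carry $2\epsilon^2\nu(1+O(\epsilon))$. The $N^J$ copies of $d_2$ therefore carry a share at least $\frac18\exp(-J(\epsilon/2+O(\epsilon^2)))$ of the final energy.

Such a tip is indexed by $(k_1,\dots,k_J)$. Its step size is a common factor in $[1,2]$ times $(1-\delta/2)^{\sum(k_j-N)}$, so at most $JN$ sizes occur. Draw a tip with probability proportional to its squared step size. Then the $k_j$ are i.i.d., and $(k_j-N)\log(1-\delta/2)$ has mean $\epsilon/2+O(\epsilon^2)$. By the law of large numbers, some size $H$ with $\log H=J(\epsilon/2+O(\epsilon^2))$ has probability at least $1/(2JN)$. For large $J$ this gives $PH^2\ge EH^{-1-O(\epsilon)}$.

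(b) Step sizes are at most $2\exp(J(\epsilon+O(\epsilon^2)))\le H^3$. The bound on $P$ follows from (a) and $E\ge N^J$.

(c) Consider the last application. Steps in the copies have size at least $\ell_N\ge1+\delta'$. At the step on $y_i$, we have $1-\tau_t=\Sigma_i/\|\bar r_0\|^2\le\delta'\Sigma_i/\Sigma\le g_i-1$.

(d) Let $b_j$ be the norm of the map that sends a vector to its coefficients, after $j$ applications. On $\bigoplus\mathcal W_k$ its norm is at most $b_{j-1}$. The orthogonal complement is spanned by the $e_k$ and the $\sigma_i$, and we claim that the norm there is $O(1/\delta)$.

Indeed, the coefficient vectors of the $e_k$ have disjoint supports and squared norms at most $2\nu/\delta$, while the Gram matrix of the $e_k$ has eigenvalues at least $\nu/2$. So the norm on $\operatorname{span}(e_k)$ is at most $2/\sqrt\delta$. Next, $\sum u_i\sigma_i=\sum u_iy_i+(u^\top c)z$, where $\|u\|^2\le(4/\delta')\|\sum u_i\sigma_i\|^2$ and $\|(u^\top c)z\|^2\le2\|u\|^2$. This proves the claim. Hence $b_j^2\le b_{j-1}^2+O(\delta^{-2})$, which gives (d). ∎

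## Appendix C. Designs with Few Revisits

Put $\zeta=1/\kappa_1$. The designs alternate two phases. A growth phase makes slow progress using only new atoms. A removal phase uses loops to cancel old coefficients with a few large revisits.

### C.1 The growth block

We use the following result of Klusowski and Siegel (2025). It is the construction behind their Theorem 1; see Section 2.1 and Propositions 1–3 of the arXiv version.

*For values $a>\zeta/2$ arbitrarily close to $\zeta/2$, there is an infinite PGA run $r_{t+1}=r_t-\gamma_td_t$ in a Hilbert space with these properties. The selected atom is unique at each step. The vectors $r_0,d_0,d_1,\dots$ are linearly independent. We have $\|r_t\|=(1+t/t_0)^{-a}$ for some $t_0>0$. The vector $r_0$ is a combination of two dictionary elements.*

The last property gives $|\langle r_t,r_0\rangle|\le A\gamma_t$ for a constant $A$. The formula for $\|r_t\|$ shows that $\gamma_0<1$, and that $\|r_t\|^2/\gamma_t^2$ increases and is of order $t$.

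**Lemma 3.** *There are integers $\nu_*,\Lambda\ge2$, a number $\lambda'\in(0,1)$, and a finite PGA run from a vector $f$ to a vector $f'\perp f$, such that:*

*(a) $\|f\|^2=\nu_*$ and $\|f'\|^2=\Lambda\nu_*\lambda'^2=\Lambda^{-\zeta+O(\epsilon)}\|f\|^2$;*

*(b) each atom is selected once, with step size in $[\lambda',1]$, and the atoms together with $f$ are linearly independent;*

*(c) at each step, the inner products of the residual with $f/\|f\|^2$ and with $\lambda'f'/\|f'\|^2$ are at most the step size in absolute value;*

*(d) $|\langle f',d\rangle|\le\lambda'/2$ for all atoms $d$, and no atom attains the maximum again after its selection.*

**Proof.** Take $2a<\zeta+\epsilon$, an integer $k\ge4A$, and $\nu_*=k+1$. For a large integer $\Lambda$, let $l$ be the first index with $\|r_l\|^2/\gamma_l^2\ge2\Lambda\nu_*$. Put $h=(2\Lambda\nu_*)^{-1/2}$ and $\lambda'=h\|r_l\|$. Then $\gamma_l\le\lambda'$, and $\lambda'\le h\|r_t\|<\gamma_t$ for $t<l$.

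Let $w\in\operatorname{span}(r_0,r_l)$ satisfy $w\perp r_0$ and $\langle w,r_l\rangle=\langle r_0,r_l\rangle$. Since $|\langle r_0,r_l\rangle|\le Ah\|r_l\|$, we have $\|w\|\le2Ah$ for large $\Lambda$. Choose independent fresh vectors $\sigma_j$ such that $e_j=\sigma_j-w/k$, $j\le k$, are orthonormal. Put $f=r_0+\sum e_j$. Then $\|f\|^2=\nu_*$ and $f\perp r_l$.

Next write $r_l=f'+\lambda'\sum_{j\le\Lambda\nu_*}e_j'$. Here the $e_j'$ are orthonormal and orthogonal to $f'$, and all these vectors lie in the sum of $\mathbb Rr_l$ and a fresh space. Then $\|f'\|^2=\|r_l\|^2/2$ and $f'\perp f$. Each $e'_j$, and also $\lambda'f'/\|f'\|^2$, projects onto the earlier space as $hr_l/\|r_l\|$.

The run has three parts.

1. It selects the $e_j$ with step size $1$. The other atoms have correlation at most $\max(\gamma_0+\|w\|,h\sqrt{\nu_*})<1$.
2. It selects $d_0,\dots,d_{l-1}$. Here $|\langle r_t,w\rangle|\le2A\gamma_t$. So $|\langle r_t,e_j\rangle|\le\gamma_t/2$ and $|\langle r_t,f\rangle|\le3A\gamma_t\le\nu_*\gamma_t$. Also $|\langle r_t,e'_j\rangle|\le h\|r_t\|<\gamma_t$.
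3. It selects the $e'_j$ with step size $\lambda'$. The projection of the residual onto the earlier space moves along the segment from $r_l$ to $r_l/2$. All earlier atoms have $|\langle r_l,d\rangle|<\lambda'$.

These observations show that the run is greedy and give (c) and (d). The fresh parts of the added atoms are independent, which gives (b). Since $l$ is of order $\Lambda$, (a) holds for large $\Lambda$. ∎

Orthogonal copies of this block can be run in parallel, always advancing a copy with the largest pending step. Properties (b)–(d) persist for the sums of the inputs and of the outputs. For (c), note that the new test vectors are the averages of those of the copies.

### C.2 The construction

The parameters are integers $0\le I_0\le I$ and a lag $L\ge3$, which is large in terms of $\epsilon$. Put $W=\Lambda^L$. Fix a loop from Lemma 2 with
$$H^2=W^{(1-\zeta)/2-\sqrt\epsilon+O(\epsilon)},\qquad J\lesssim L .$$
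From now on $r_t$ denotes its residuals. Put $\delta'=\delta/2$ and $Q=P!$. Call a number *admissible* if it is a positive integer multiple of $\nu_*Q^{I+1}$.

Let $\mathcal C_i$ and $\mathcal E_i$ be mutually orthogonal spaces of large dimension. Stage $i=0,\dots,I-1$ starts from a residual $f_i\in\mathcal C_i$ and has a *level* $\lambda_i$. Write $\Phi_i=\|f_i\|^2$ and $\nu_i=\Phi_i/\lambda_i^2$. The *weight* of an atom is the size of the first step on it.

**The true support.** Take $\nu_0$ large and admissible, $\lambda_0=2$ and $s=4\nu_0$. Take $s$ orthonormal columns in $\mathcal E_{-1}\oplus\mathbb Rf_0$ with sum $f_0$, and set $\beta_j=1$ for them. We treat their negatives as the growth atoms of stage $-1$, with weight $1$. Put $\Phi_{-1}=\Phi_0$ and $\lambda_{-1}=\lambda_0$.

The construction maintains three invariants.

- **(I1)** For $i\ge0$, $\nu_i$ is admissible, $\Phi_{i+1}/\Phi_i=\Lambda^{-\zeta+O(\epsilon)}$ and $\nu_{i+1}/\nu_i=\Lambda^{1+O(\epsilon)}$. Hence $\lambda_{i+1}/\lambda_i=\Lambda^{-(1+\zeta)/2+O(\epsilon)}$.
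- **(I2)** The weights of stage $i$ lie in $[\lambda_{i+1}/2,H^3\lambda_i]$, and their squares sum to at most $\Phi_i$.
- **(I3)** The atoms of stage $i$ split into orthonormal *families* of equal weight, with cardinalities divisible by $Q^{I-i}$.

**Removal phase.** This takes place if $L-1\le i<I_0$. It cancels the coefficients of the atoms of stage $i-L$, which we call *old*. They are orthogonal to $\mathcal C_i$. Put $\lambda_-=\lambda_{i-L+1}/2$. For an old family of weight $\vartheta$, set
$$P_\vartheta=\lceil P\lambda_-/\vartheta\rceil,\qquad K_\vartheta=\lceil\vartheta/(H\lambda_i)\rceil,\qquad\lambda_\vartheta=\vartheta/(HK_\vartheta).$$
By (I1), (I2) and Lemma 2(b), for large $L$ we have
$$P_\vartheta\le\min(P,\,2P\lambda_-/\vartheta),\qquad(1-\delta'/4)\lambda_i\le\lambda_\vartheta\le\lambda_i .$$

Split the family into *groups* of $P_\vartheta$ atoms. For each group, mark the first $P_\vartheta$ tips of step size $H$ in the loop, and identify them with the negatives of the atoms of the group. Decompose each vector in the span of the loop as $d=d^\times+d^0+d^\perp$. The three parts lie in the span of the marked tips, in $\mathbb Rr_0$, and in the orthogonal complement of both.

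With orthonormal auxiliary vectors $o_0,o_1,\dots$, define for $1\le k\le K_\vartheta$
$$d^{(k)}=d^\times+d^0\otimes o_k+d^\perp\otimes\frac{o_0+o_k}{\sqrt2}.\tag{5}$$
These are $K_\vartheta$ isometric copies of the loop that share the marked tips. Their unmarked atoms are the new *removal atoms*. We place the tensor parts in $\mathcal C_i$, in mutually orthogonal subspaces for different groups, in such a way that
$$f_i=\iota_i+\sum_{\text{groups}}\ \sum_k\lambda_\vartheta\,r_0\otimes o_k ,$$
with $\iota_i$ orthogonal to all these subspaces. This is possible because the double sum is small. Per old atom, its squared norm is
$$\frac{K_\vartheta\lambda_\vartheta^2\|r_0\|^2}{P_\vartheta}\lesssim\vartheta^2\,\frac{\lambda_i}{\lambda_-}\,H^{2+O(\epsilon)} .$$
By (I1) and (I2), the total is $\lesssim W^{-\sqrt\epsilon+O(\epsilon)}\Phi_i$. So $\|\iota_i\|\ge(1-\delta'/4)\|f_i\|$ for large $L$.

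Process the groups in order of decreasing $\lambda_\vartheta$. Within a group, run the copies one after another at scale $\lambda_\vartheta$. Each old atom is revisited $K_\vartheta$ times with total step size $\vartheta$, which cancels its coefficient. The number of revisits in stage $i$ is
$$\sum_{\text{old atoms}}K_\vartheta\lesssim\frac{\Phi_{i-L}}{\lambda_-H\lambda_i}\lesssim\nu_i\,W^{-3(1-\zeta)/4+O(\sqrt\epsilon)}.\tag{6}$$

Let $f_i^\circ\in\mathcal C_i$ be the resulting residual. Choose $\lambda_i^\circ\in[(1-\delta')\lambda_i,(1-\delta'/2)\lambda_i]$ so that $\nu_i^\circ=\|f_i^\circ\|^2/(\lambda_i^\circ)^2$ is admissible. This is possible when $\nu_0$ is large. Since $\|f_i^\circ\|\ge\|\iota_i\|$,
$$\lambda_i^\circ\,\|f_i\|/\|f_i^\circ\|\le(1-\delta'/4)\lambda_i.\tag{7}$$
In stages without a removal phase, put $f_i^\circ=\iota_i=f_i$, $\lambda_i^\circ=\lambda_i$ and $\nu_i^\circ=\nu_i$.

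**Growth phase.** Run $\nu_i^\circ/\nu_*$ parallel copies of the block of Lemma 3 at scale $\lambda_i^\circ$. Embed them in $\mathbb Rf_i^\circ\oplus\mathcal E_i\oplus\mathbb Rf_{i+1}$, so that their inputs sum to $f_i^\circ$ and their outputs sum to $f_{i+1}\in\mathcal C_{i+1}$. Put $\lambda_{i+1}=\lambda'\lambda_i^\circ$.

Invariants (I1) and (I2) follow from Lemmas 2 and 3. For (I3), corresponding atoms in the parallel growth blocks form a family. So do corresponding removal atoms in the groups of one old family, and $P_\vartheta$ divides $Q$.

### C.3 The prescribed run is greedy

Define the *own part* $\tilde d$ of a growth atom to be the atom itself, and that of a removal atom to be its tensor part in (5). By the definition of a tip, a removal atom equals $\tilde d+cd'$, where $d'$ is an atom from $L$ stages earlier and $|c|\le4/5$. Thus every atom is a combination of own parts, one from each of several stages spaced $L$ apart, with coefficients in $[-1,1]$.

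Each prescribed step size $\gamma$ equals the correlation of the selected atom with the residual $V$. We show that no correlation is larger in absolute value.

*Growth phase of stage $i$.* Here $V\in\mathbb Rf_i^\circ\oplus\mathcal E_i\oplus\mathbb Rf_{i+1}$. Only own parts from stages $i-1$, $i$ and $i+1$ can be correlated with $V$. Since $L\ge3$, it suffices to check own parts.

- The growth atoms of stage $i$ are covered by Lemma 3.
- Growth atoms of stage $i-1$ and removal atoms of stage $i$ meet this space only through $f_i^\circ$. They satisfy $|\langle\tilde d,f_i^\circ\rangle|\le\lambda_i^\circ$.
- Atoms of stage $i+1$ meet it only through $f_{i+1}$. They satisfy $|\langle\tilde d,f_{i+1}\rangle|\le\lambda_{i+1}$. For growth atoms that follow a removal phase, this uses (7).

In the last two cases, Lemma 3(c) gives $|\langle V,\tilde d\rangle|\le\gamma$.

*Removal phase of stage $i$.* Here $\gamma\ge\lambda_\vartheta$. At an unmarked step, $V=\tilde V\in\mathcal C_i$. At the step on a marked tip $x$, we have $V=\tilde V+\gamma x$, with $\tilde V\in\mathcal C_i$ and $\gamma=H\lambda_\vartheta$. In both cases $\|\tilde V\|\le\|f_i\|$. Own parts from later stages are orthogonal to $V$, so it suffices to check the atoms of stages up to $i$.

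- Atoms orthogonal to $\mathcal C_i$ have correlation at most $\gamma$, by Cauchy–Schwarz.
- Growth atoms of stages $i-1$ and $i$ are orthogonal to $x$. Their correlations are at most $\lambda_i/2$ and $(1-\delta'/4)\lambda_i$ respectively, by Lemma 3(d) and (7).
- A removal atom of another group has correlation at most $\lambda_\vartheta$ with $\tilde V$. For pending groups this follows from the order of the groups, and for finished groups from the factor $1-\delta'$. At a marked step the total is at most $\lambda_\vartheta+\frac45\gamma\le\gamma$.
- Atoms of the running copy are covered by Lemma 2.

It remains to check an idle copy $l$ of the running group. If the running copy is at its step $t$, then (5) gives
$$\frac{\langle V,d^{(l)}\rangle}{\lambda_\vartheta}=\tfrac12\langle r_t,d\rangle+\tfrac12\langle r_t^\times,d\rangle+\big(\chi-\tfrac12\tau_t\big)\langle r_0,d\rangle,\qquad\chi\in\{1,1-\delta'\}.$$
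At an unmarked step $r_t^\times=0$, and the absolute value is at most $\frac12\gamma_t+\frac12(2-\tau_t)\le\gamma_t$ by Lemma 2(c). At a marked step it is at most $\frac9{10}H+1\le H$. So the whole run is greedy.

### C.4 The smallest eigenvalue

**Lemma 4.** *The smallest eigenvalue of the design is $\gtrsim\Lambda^{-(L+I-I_0)(\zeta+O(\sqrt\epsilon))}$.*

**Proof.** Let $X$ and $\tilde X$ have the atoms and their own parts as columns. Then $X=\tilde X+XS$, where the nilpotent matrix $S$ records the components $d^\times$ in (5). For a coefficient vector $u$, write $u=v-Sv$. Then $Xu=\tilde Xv$. We assume $\|\tilde Xv\|\le1$ and bound $\|u\|$.

*Removal atoms.* Let $z$ be a coefficient vector on the removal atoms of one group. Write $\sum_dz_{d^{(k)}}(d^0+d^\perp)=h_kr_0+\xi_k$, with $\xi_k\perp r_0$. By (5),
$$\|\tilde Xz\|^2=\|r_0\|^2\sum_kh_k^2+\tfrac12\sum_k\|\xi_k\|^2+\tfrac12\Big\|\sum_k\xi_k\Big\|^2 .$$
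Lemma 2(d) gives $\|z\|^2\lesssim J\|\tilde Xz\|^2$.

Up to sign, $Sz$ consists of the coefficients of the marked tips when $\sum_k(h_kr_0+\xi_k)$ is expanded in the atoms of the loop. For $r_0$, each of these coefficients is $H/\delta'$. Therefore
$$\|Sz\|^2\lesssim H^2P_\vartheta\Big(\sum_kh_k\Big)^2+J\Big\|\sum_k\xi_k\Big\|^2\lesssim\Big(\frac{H^2P_\vartheta K_\vartheta}{\|r_0\|^2}+J\Big)\|\tilde Xz\|^2 .$$
Theorem 1(i) gives $\|r_0\|^2\ge E\gtrsim PH^3$. So the fraction is $\lesssim\lambda_-/(\lambda_iH^2)\lesssim W^{\zeta+O(\sqrt\epsilon)}$. Different groups have orthogonal own parts and disjoint old atoms. Hence every $z$ supported on removal atoms satisfies
$$\|z\|^2+\|Sz\|^2\lesssim W^{\zeta+O(\sqrt\epsilon)}\|\tilde Xz\|^2.\tag{8}$$

*Decomposition of $v$.* Let $a_i$ be the vector of weights of stage $i$, and put $f_{-1}=f_{-1}^\circ=0$. Then $\tilde Xa_i=f_i-f_{i+1}$. Also $Sa_i=a_{i-L}$ if stage $i$ has a removal phase, and $Sa_i=0$ otherwise. Write
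$$v=\sum_{i=-1}^{I-1}(t_ia_i+w_i+z_i).$$
Here $w_i$ and $z_i$ are supported on the growth and removal atoms of stage $i$, respectively, and $t_i$ is chosen so that $\tilde Xw_i\perp f_{i+1}$.

The component of $\tilde Xv$ in $\mathcal E_i$ has norm $\operatorname{dist}(\tilde Xw_i,\mathbb Rf_i^\circ)$. This is at least the distance to the span of the inputs of the parallel blocks, which is $\gtrsim\|w_i\|$ by Lemma 3(b). For $i=-1$ the bound is immediate. So $\sum\|w_i\|^2\lesssim1$. The vectors $\tilde Xw_i$ are mutually orthogonal, with norms $\lesssim\|w_i\|$. Subtracting them from $\tilde Xv$, and setting $t_I=0$, $z_I=0$ and $\iota_I=f_I$, we get
$$\sum_{i=0}^I\big\|(t_i-t_{i-1})f_i+\tilde Xz_i\big\|^2\lesssim1 .$$
Now project onto $\iota_i$, which is orthogonal to $\tilde Xz_i$ and has $\langle f_i,\iota_i\rangle=\|\iota_i\|^2\ge\Phi_i/2$. This yields
$$\sum_i\Phi_i(t_i-t_{i-1})^2\lesssim1,\qquad\text{and then}\qquad\sum_i\|\tilde Xz_i\|^2\lesssim1.\tag{9}$$

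*Conclusion.* Let $i^*=i+L$ if stage $i$ is later removed, and $i^*=I$ otherwise. Then $i^*-i\le L':=L+I-I_0$, and
$$u=\sum_i(t_i-t_{i^*})a_i+\sum_iw_i+\sum_i(z_i-Sz_i).$$
By (9), (I1), (I2) and Cauchy–Schwarz, the first sum has squared norm
$$\lesssim L'^2\max_i\frac{\Phi_i}{\Phi_{i^*}}\lesssim\Lambda^{L'(\zeta+O(\epsilon))}.$$
The second sum is bounded, and the third is controlled by (8) and (9). ∎

### C.5 Proofs of the remaining statements

By (I1), the run has made $\gtrsim\nu_i$ steps when it reaches $f_i$, for $i\ge1$. In each case below, $\epsilon$ is small in terms of $\eta$.

**Proof of Theorem 3(ii).** Take $I_0=I$. Let $L$ be the largest lag for which the bound of Lemma 4 is at least $\mu$. For small $\mu$ this gives $W=\mu^{-1/\zeta+O(\sqrt\epsilon)}$, independently of $I$. The $\nu_i$ grow geometrically, so summing (6) gives, at every step $m$,
$$R(m)\lesssim m\,W^{-3(1-\zeta)/4+O(\sqrt\epsilon)}.$$
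We have $3(1-\zeta)/(4\zeta)=3/(2\theta)=\kappa_2$. Taking $I$ large makes the run longer than $Ds$. ∎

**Proof of Theorem 2(iii).** Fix $L$ in terms of $\epsilon$. Let $I-I_0$ be the largest integer for which the bound of Lemma 4 is at least $2\mu$. Then $\Lambda^{I-I_0}=\mu^{-\kappa_1+O(\sqrt\epsilon)}$. At the end of the run, $R(m)\lesssim\nu_{I_0}$ by (6), while
$$m\gtrsim\nu_I\ge\nu_{I_0}\,\mu^{-\kappa_1+O(\sqrt\epsilon)}.$$
Taking $I_0$ large gives $m\ge Ds$. ∎

**Proof of Theorem 2(ii).** Take $I_0=0$ in the previous proof. There are no revisits, and $m\gtrsim s\mu^{-\kappa_1+O(\sqrt\epsilon)}$. Each stage consists of orthogonal copies of a fixed block, and nonadjacent stages are orthogonal. So the largest eigenvalue is $\lesssim1$.

It remains to remove ties. Let $G$ be the Gram matrix of the true columns and the selected atoms $d_0,\dots,d_{m-1}$. By Lemma 3(c) and (d), the true columns and the atoms already selected always have correlation strictly below the step size.

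Let $G'$ be the symmetric matrix with unit diagonal, with entry $\gamma_0$ between $d_0$ and one true column, with entry $-\gamma_{t+1}/\gamma_t$ between $d_t$ and $d_{t+1}$, and with zeros elsewhere. The vector $G'\alpha^t$ equals $\gamma_t$ at $d_t$ and vanishes at all later atoms. For small $h>0$, the matrix $(1-h)G+hG'$ therefore produces the same run with unique maximizers. Its eigenvalues lie in $[\mu,C]$, with $C$ depending only on $\eta$. ∎

## References

Bühlmann, P. and Yu, B. (2003). Boosting with the $L_2$ loss: regression and classification. *J. Amer. Statist. Assoc.* 98, 324–339.

DeVore, R. A. and Temlyakov, V. N. (1996). Some remarks on greedy algorithms. *Adv. Comput. Math.* 5, 173–187.

Ehrlinger, J. and Ishwaran, H. (2012). Characterizing $L_2$Boosting. *Ann. Statist.* 40, 1074–1101.

Friedman, J. H. (2001). Greedy function approximation: a gradient boosting machine. *Ann. Statist.* 29, 1189–1232.

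Gehring, F. W. (1973). The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. *Acta Math.* 130, 265–277.

Jones, L. K. (1987). On a conjecture of Huber concerning the convergence of projection pursuit regression. *Ann. Statist.* 15, 880–882.

Klusowski, J. M. and Siegel, J. W. (2025). Sharp convergence rates for matching pursuit. *IEEE Trans. Inform. Theory* 71(7). arXiv:2307.07679.

Konyagin, S. V. and Temlyakov, V. N. (1999). Rate of convergence of pure greedy algorithm. *East J. Approx.* 5, 493–499.

Livshits, E. D. (2009). Lower bounds for the rate of convergence of greedy algorithms. *Izv. Math.* 73, 1197–1215.

Livshitz, E. D. and Temlyakov, V. N. (2003). Two lower estimates in greedy approximation. *Constr. Approx.* 19, 509–523.

Luo, Y., Spindler, M. and Kueck, J. (2016). High-dimensional $L_2$-Boosting: rate of convergence. arXiv:1602.08927. Revised version in *J. Mach. Learn. Res.* 26(89), 1–54, 2025.

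Mallat, S. and Zhang, Z. (1993). Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Process.* 41, 3397–3415.

Sil'nichenko, A. V. (2004). Rate of convergence of greedy algorithms. *Math. Notes* 76, 582–586.

Vogt, M. (2018). On the differences between $L_2$-Boosting and the Lasso. arXiv:1812.05421.
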